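\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\on}{\textup{ON}}
\newcommand{\opt}{\textup{OPT}}
\newcommand{\optb}{\textup{OPT}_{\textup{buf}}}
\newcommand{\OWPUW}{\text{\textup{OWP-UW}}}
\newcommand{\LCB}{\textup{LCB}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Online Weighted Paging with Unknown Weights\\ at the Known-Weights Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levy, Touitou and Rosenberg (NeurIPS 2024) introduced a version of weighted paging in which the weight of a page must be learned from the random costs seen when it is evicted. For $k$ cache slots, $n$ pages and $T$ requests, they obtained expected cost $O(\log k)\cdot\opt+\tilde O(\sqrt{nT})$. Their ratio includes constant factors lost to sampling and to rounding.

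We show that learning need not cost anything in the ratio. Let $\alpha_k$ be the optimal randomized competitive ratio when the weights are known. For every $k$, we give an algorithm for unknown weights with expected cost at most $\alpha_k\cdot\opt+\tilde O(\sqrt{n\cdot\opt}+n)$. No smaller ratio is possible with regret $o(T)$. The result follows from a reduction that applies to every known-weights algorithm and learns from the evictions that this algorithm makes anyway.
\end{abstract}

\section{Introduction}

\textbf{Online weighted paging.}
A paging algorithm holds at most $k$ pages and must hold each page when it is requested. In the weighted problem, replacing page $p$ costs $w_p$. Let $\alpha(w)$ be the best randomized competitive ratio for a given weight vector $w$, and let $\alpha_k$ be the supremum of $\alpha(w)$ over all finite weight vectors. Then $\alpha_k$ is at least the harmonic number $H_k$ \cite{FKL}, and $\alpha_k=O(\log k)$ \cite{BBN}.

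\textbf{Unknown weights.}
Levy, Touitou and Rosenberg \cite{LTR} defined the problem $\OWPUW$, in which $w_p$ is the mean of an unknown distribution and each eviction of $p$ reveals one sample. Their main theorem gives
\begin{equation}\label{eq:LTR}
\E[\on]\le O(\log k)\cdot\opt+\tilde O(\sqrt{nT}).
\end{equation}
The ratio that their proof yields is $124\ln(k+1)$. Some constant-factor loss is built into their method, since the algorithm buys samples by extra evictions at the rate at which its fractional solution evicts pages.

One can lower the ratio by estimating every weight within a factor $1+\eps$ and then running a known-weights algorithm. The estimates cost $\tilde O(n/\eps^2)$, so at ratio $\alpha_k$ this gives regret of order $n^{1/3}T^{2/3}$. We ask whether the optimal ratio can be had together with square-root regret.

\subsection{Our Results}

The answer is yes, and the regret can be measured in terms of $\opt$ in place of $T$.

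\begin{theorem}\label{thm:main}
For every $k$ there is a randomized algorithm $\on$ for $\OWPUW$ that satisfies, on each input $Q$,
\[
\E[\on(Q)]\le \alpha_k\cdot\opt(Q)+O(\log^4 T)\cdot\Bigl(\sqrt{n\cdot\opt(Q)}+n\Bigr).
\]
The hidden constant is absolute. No algorithm attains a ratio below $\alpha_k$ with regret that is $o(T)$ for each fixed set of weights.
\end{theorem}

Since $\opt(Q)\le T$ and $n\le T$, Theorem~\ref{thm:main} implies \eqref{eq:LTR}, with the ratio lowered to its least possible value. Numerically, this value is $(1+o(1))\ln k$; see the comment after Lemma~\ref{lem:buffer}. The same algorithm also has cost $(1+\eps)\alpha_k\opt+\tilde O(n/\eps)$ for all $\eps\in(0,1]$ simultaneously. The regret has no factor polynomial in $k$, although moving between two cache states can cost $k$.

The proof is a reduction (Lemma~\ref{lem:reduction}) that treats the known-weights algorithm as a black box. Its additive loss is optimal up to logarithmic factors (Proposition~\ref{prop:tight}). That lower bound concerns the reduction in its full generality; we do not prove that the regret in Theorem~\ref{thm:main} is necessary at ratio $\alpha_k$. We also make no claim about running time.

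At the price of a factor $\sqrt k$ in the regret, the reduction matches the best ratio for the actual weights.

\begin{corollary}\label{cor:instance}
If the page set is given in advance, there is a randomized algorithm for $\OWPUW$ with
$\E[\on(Q)]\le\alpha(w)\cdot\opt(Q)+\tilde O(\sqrt{knT})$ on each input $Q$ with weights $w$.
\end{corollary}

\subsection{Our Techniques}

\textbf{Redrawing the random bits.}
We run a known-weights algorithm $A$ on lower confidence bounds, and revise the bound of a page when its sample count doubles. To lose nothing in the ratio, we take the samples from the evictions of $A$ itself. This raises the difficulty identified in \cite{LTR}: the estimates now depend on the random bits of $A$, so its guarantee against an oblivious adversary no longer applies.

We remove the dependence by redrawing all the random bits whenever estimates are revised. The expected cost of a redraw is at most $D$, the expected number of pages held by one run of $A$ and not by an independent run. As $D$ can be of order $k$, we postpone all revisions until $A$ has spent $D/\eps$ in expectation since the previous redraw.

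\textbf{Pinning pages while a revision waits.}
In the meantime, $A$ might go on evicting a page whose weight it underestimates. We therefore \emph{pin} each page that is due for revision, meaning that we ignore the decisions of $A$ about it. Pinned pages need room, which a second paging algorithm finds.

The main observation is that this room is cheap whenever a redraw is too expensive. In that situation an independent run of $A$ lacks about $D$ of our pages at all times and spends less than $D/\eps$. Scaling its evictions down by a factor $J/D$ frees $J$ slots at cost about $J/\eps$. Each page is pinned only $O(\log T)$ times. The total loss is thus $\eps$ times the cost of $A$, plus $\tilde O(n/\eps)$, and we balance the two terms online.

\subsection{Related Work}

Competitive analysis of paging begins with Sleator and Tarjan \cite{ST}. With weights, the deterministic ratio is $k$ \cite{CKPV}, and the first $O(\log k)$ randomized bound is due to Bansal, Buchbinder and Naor \cite{BBN}. Kesselheim et al.\ \cite{KMPS} recently rederived it by a minimax argument. Weights can increase the randomized ratio, as $\alpha_2>H_2$ \cite{KMMO,CLLR}.

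The closest earlier work is \cite{LTR}. We take from it the model, the use of optimistic weights, and the device of sampling a page by evicting and refetching it, which we need only at a page's first request. Other combinations of regret and competitive analysis assume known movement costs \cite{BB,DM,CE}. Revising estimates when counts double is standard in bandits and reinforcement learning \cite{JOA,LS}. Komm et al.\ \cite{KKKM} restart online algorithms with fresh randomness to obtain high-probability guarantees.

Our second paging algorithm follows the perturbed leader \cite{KV}, with perturbations shaped as in randomized ski rental \cite{KMMO}. It rests on an exchange argument in the flow formulation of paging \cite{CKPV}, which is a form of the quasiconvexity of work functions \cite{KP}. For unit weights, Brodal et al.\ \cite{BMN} combine work functions with random priorities. Controlling additive constants by repeating the input, as in Lemma~\ref{lem:normal}, is also a known idea; see \cite{EFKR}.

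\section{Preliminaries}

We use the model of \cite{LTR}. An input $Q$ consists of requests $p_1,\dots,p_T$ to $n$ distinct pages, and a distribution on $(0,1]$ with mean $w_p$ for each page $p$. The input is fixed in advance, and the algorithm knows $k$, $n$ and $T$. We assume $2\le k<n\le T$, since otherwise no decision matters. The pages are numbered $1,\dots,n$, either in advance or in order of first request.

The cache starts empty. Fetching is free. Evicting $p$ costs $w_p$ and returns an independent sample from the distribution of $p$. As in the algorithm of \cite{LTR}, any page may be evicted or fetched during a round. We write $\opt(Q)$ for the least cost of an offline solution that knows the weights. The ratio $\alpha(w)$ is the infimum of all $\alpha$ for which some randomized online algorithm that knows $w$ has expected cost at most $\alpha\cdot\opt+b$ on all request sequences, with $b$ independent of the sequence.

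An algorithm is \emph{lazy} if it fetches only requested pages, and evicts only when it misses with a full cache, and then only one page. Any algorithm can be followed by a lazy one that evicts a page absent from the cache of the original. The original has evicted that page since its last request, so the cost does not increase. In particular, some optimal solution makes at most $T$ evictions.

We round each sample up to a multiple of $1/T$. Let $X_{p,1},X_{p,2},\dots\in[1/T,1]$ be the rounded samples of $p$. We regard them as drawn in advance, with the $i$th eviction of $p$ revealing $X_{p,i}$. Their mean $\bar w_p$ lies in $[w_p,w_p+1/T]$. Put $S_{p,j}=\sum_{i\le 2^j}X_{p,i}$.

\section{Algorithmic Framework and Analysis Overview}\label{sec:framework}

\textbf{Names.}
A known-weights algorithm expects fixed weights, so we present a page with a revised estimate as a new page. Set
\[
\gamma=4\ln T,\qquad M=\lfloor\log_2(73\gamma T)\rfloor+1=O(\log T).
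\]
A \emph{name} of page $p$ is a triple $q=(p,j,s)$, where the \emph{level} $j$ lies in $\{0,\dots,M-1\}$ and $s$ is a multiple of $1/T$ in $[36\gamma,2^j]$. Its weight is
\[
v_q=2^{-j}\bigl(\sqrt s-2\sqrt\gamma\bigr)^2\in(0,1].
\]
The set $\U$ of all names is a finite weighted page set that depends only on $n$ and $T$. The algorithm uses names of the form $(p,j,S_{p,j})$, whose weights we denote by $\LCB_{p,j}$. Appendix~\ref{app:conf} defines a \emph{good event} $\good$, determined by the samples alone, on which $\LCB_{p,j}\le\bar w_p\le4\LCB_{p,j}$.

\begin{definition}
A sequence $\sigma\in\U^T$ is a \emph{renaming} of $Q$ if each $\sigma_t$ is a name of $p_t$ with weight at most $w_{p_t}+1/T$, and the name used for each page changes at most $M$ times.
\end{definition}

\textbf{Algorithmic components.}
There are two components, a buffer algorithm and the reduction that calls it.

\emph{Buffer algorithm.}
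An input to the \emph{buffer problem} is a sequence of events. In each event, either a new item $i$ arrives with a known value $v_i>0$ and becomes open, or an open item closes. An arriving item must enter the buffer, which holds at most $k$ items. An open item may be \emph{dropped} from the buffer permanently at cost $v_i$. An item that closes leaves for free.

Call a set $K$ of items \emph{feasible} if, at each arrival, at most $k-1$ earlier items of $K$ are open. Let $\optb$ be the least total value of the items outside a feasible set. Section~\ref{sec:buffer} gives the following guarantee.

\begin{lemma}\label{lem:buffer}
There is a randomized online algorithm for the buffer problem whose expected cost on each fixed event sequence is at most $\rho_k\cdot\optb$, where
$\rho_k=(1+1/\ln k)\ln\bigl(1+(k+1)\ln k\bigr)$.
\end{lemma}

We include this lemma as a tool, because we need items that can close at arbitrary times. The reduction uses only $\rho_k=O(\log k)$. Weighted paging is the special case in which each request creates an item that closes just before the next request to the same page. Hence $H_k\le\alpha_k\le\rho_k=(1+o(1))\ln k$.

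\emph{Reduction.}
Section~\ref{sec:reduction} describes the algorithm behind our main lemma.

\begin{lemma}\label{lem:reduction}
For every randomized online paging algorithm $A$ on $\U$ there is an algorithm $\on$ for $\OWPUW$ with the following property. If $Q$ is an input and $\E[A(\sigma)]\le\bar c$ for every renaming $\sigma$ of $Q$, then
\[
\E[\on(Q)]\le\bar c+O(\log^3T)\cdot\bigl(\sqrt{n\bar c}+n\bigr).
\]
The algorithm is not given $\bar c$.
\end{lemma}

Theorem~\ref{thm:main} follows by taking $A$ to be optimal for $\U$, since renaming raises the offline optimum by only $O(nM)$.

\section{Algorithm for the Buffer Problem}\label{sec:buffer}

Each item $i$ receives a random \emph{bid} $u_i\in[0,v_i]$. Stage $\tau$ is the moment after the first $\tau$ events, and feasibility at stage $\tau$ refers to those events. The \emph{penalty} of an item is $u_i$ while it is open and $v_i$ once it has closed. Let $V^\tau$ be the least total penalty of the arrived items outside a feasible set.

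For an open item $i$, let $b_i^\tau$ be the same minimum taken over feasible sets that contain $i$. Let $a_i^\tau$ be the minimum over feasible sets that omit $i$, not counting the penalty of $i$ itself. The \emph{price} of $i$ is $\pi_i^\tau=b_i^\tau-a_i^\tau$. It does not depend on $u_i$, it is zero when $i$ arrives, and
\begin{equation}\label{eq:V}
V^\tau=a_i^\tau+\min\{u_i,\pi_i^\tau\}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Buffer algorithm.} Let $\eta=1/((k+1)\ln k)$ and $L=\ln(1+1/\eta)$.
\begin{enumerate}
\item When item $i$ arrives, draw $u_i$ independently with $\Pr[u_i\le x]=\eta(e^{Lx/v_i}-1)$ for $x\in[0,v_i]$.
\item At every event, drop each buffered open item whose new price exceeds its bid.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Analysis}

The algorithm never wants a dropped item back, for the following reason.

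\begin{lemma}\label{lem:price}
The price of an item does not decrease while the item is open.
\end{lemma}

Given this, the buffer always consists of the open items of a set attaining $V^\tau$. When a dropped item closes, $V^\tau$ rises, and the distribution of the bids makes this rise pay for most of the drop in expectation. Appendix~\ref{app:buffer} proves Lemmas~\ref{lem:price} and~\ref{lem:buffer}.

\section{The Reduction}\label{sec:reduction}

We may assume that $A$ is lazy. We view it as a distribution over deterministic algorithms, and call a draw from this distribution a \emph{seed}. The reduction produces a sequence $\sigma_1,\sigma_2,\dots$ of names online. Treating $\sigma_1,\dots,\sigma_t$ as a fixed sequence, let $c_t$ be the expected cost of $A$ on it. Let $C'_t$ and $C''_t$ be the caches reached on it with two fresh independent seeds, and put
\[
D_t=\E|C'_t\setminus C''_t|,\qquad \eps_t=\sqrt{\frac{n}{n+c_t}}.
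\]
All three numbers are functions of $\sigma_1,\dots,\sigma_t$.

Time is divided into \emph{windows}. Each window has its own seed and its own run of Algorithm~1. We write $C_t$ for the cache of $A$ after $\sigma_1,\dots,\sigma_t$ under the seed in use. Each page $p$ seen so far has a level $j_p$, a counter $N_p$, and the \emph{current name} $(p,j_p,S_{p,j_p})$. Each buffer item belongs to a name $q$ and has value $v_q$.

The real cache holds exactly the pages whose current names have an item in the buffer. Items of outdated names are dummies. In each round we evict first and fetch afterwards, and a requested page whose item is merely replaced stays in the cache.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2: Reduction from $\OWPUW$ to known weights.}
Set $t_0=0$, draw a seed, and start Algorithm~1 with no items. In round $t$:
\begin{enumerate}
\item \emph{Warm-up.} If $p=p_t$ is new, vacate one slot. Fetch and evict $p$ until $2^j$ samples are known, where $j$ is the first level with $S_{p,j}\ge36\gamma$. Restore the cache, and set $j_p=j$ and $N_p=2^j$.
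\item Let $\sigma_t$ be the current name of $p_t$. Close its open item, if it has one. Pass $\sigma_t$ to $A$.
\item If $A$ evicts an unpinned name $q$, close the item of $q$. If moreover $q$ is the current name of a page $p$, the eviction is \emph{counted}: increase $N_p$ by one, and pin $q$ if now $N_p=2^{j_p+1}$.
\item Let a new item of $\sigma_t$ arrive. This serves the request.
\item If $t<T$ and $\eps_t(c_t-c_{t_0})\ge D_t$, end the window as follows.
\begin{enumerate}
\item Increase $j_p$ by one for each page with a pinned name, and remove all pins.
\item Draw a new seed, and recompute $C_t$ by simulating $A$ on $\sigma_1,\dots,\sigma_t$.
\item Discard the run of Algorithm~1, and start a new run in which one item arrives for each name in $C_t$. Update the real cache to match, and set $t_0=t$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

The item of a pinned name stays open when $A$ evicts that name. There may therefore be more than $k$ open items, and Algorithm~1 decides which to keep. The rule in Step~5 makes this cheap.

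\begin{lemma}\label{lem:window}
Consider any window, consisting of rounds $t_0+1,\dots,t_1$, in which $J$ names are pinned. The buffer input of this window satisfies
\[
\optb\le 2J+\frac{4J\log_2k}{\eps_{t_1}}.
\]
\end{lemma}

This holds for every outcome of the samples and seeds. Appendix~\ref{app:reduction} proves it and deduces Lemma~\ref{lem:reduction} and Theorem~\ref{thm:main}.

\section{Conclusions}

Weighted paging has the same optimal ratio whether the weights are given or sampled, and the learning costs an additive $\tilde O(\sqrt{n\cdot\opt}+n)$. Since the reduction is a black box, any bound on the known-weights ratio transfers to $\OWPUW$ unchanged.

Three questions remain. Is a square-root term necessary at ratio exactly $\alpha_k$? Can the factor $\sqrt k$ be removed from Corollary~\ref{cor:instance}? Can Theorem~\ref{thm:main} be achieved in polynomial time? Our construction uses the exact expectations $c_t$ and $D_t$, and an optimal $A$ obtained from the minimax theorem.

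\appendix

\section{Analysis of the Buffer Algorithm}\label{app:buffer}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $i$ be open at stages $\tau$ and $\tau+1$. Let $K\not\ni i$ attain $a_i^\tau$, and let $K'\ni i$ attain $b_i^{\tau+1}$. We exchange items between the two sets so that $i$ changes sides. An item that arrives in event $\tau+1$ takes no part in the exchange.

Number the items that have arrived by stage $\tau$ as $1,\dots,m$, in order of arrival. Put $e_j=m+1$ if $j$ is open at stage $\tau$. Otherwise let $e_j\ge j$ be the last item to arrive before $j$ closed. For a set $H$ define the load
\[
\ell_H(x)=|\{j\in H: j<x\le e_j\}|.
\]
Feasibility at stage $\tau$ says that $\ell_H(x)\le k-1$ for all $x\le m$. If event $\tau+1$ is an arrival, it adds the constraint $\ell_H(m+1)\le k-1$. Otherwise it adds no constraint.

Form a directed multigraph on $\{1,\dots,m+1\}$. Include an arc $j\to e_j$ for each $j\in K'\setminus K$, and an arc $e_j\to j$ for each $j\in K\setminus K'$. Between $x-1$ and $x$ add $|\ell_{K'}(x)-\ell_K(x)|$ balancing arcs, directed towards $x-1$ if $\ell_{K'}(x)>\ell_K(x)$ and towards $x$ otherwise. Each cut between consecutive vertices is now crossed equally often in the two directions. Hence every vertex has equal in-degree and out-degree, and the arc of $i$ lies on a simple directed cycle. Let $G$ be the set of items on this cycle, and put $\tilde K=K\triangle G$ and $\tilde K'=K'\triangle G$.

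\textbf{Feasibility.}
The cycle crosses each cut equally often in the two directions. So $\ell_{\tilde K}(x)-\ell_K(x)$ is the signed number of balancing arcs that it uses at $x$, which lies between $0$ and $\ell_{K'}(x)-\ell_K(x)$. The load of $K'$ changes by the opposite amount. Both new loads thus lie between the two old loads, and the constraints for $x\le m$ are preserved.

The cycle visits $m+1$ once and enters it by the arc of $i$. Therefore $G$ contains at most one other item open at stage $\tau$, and such an item belongs to $K\setminus K'$. It follows that $\ell_{\tilde K'}(m+1)\le\ell_{K'}(m+1)$. So $\tilde K\ni i$ is feasible at stage $\tau$, and $\tilde K'\not\ni i$ is feasible at stage $\tau+1$.

\textbf{Penalties.}
An item of $G$ that is closed at stage $\tau$ has the same penalty at both stages, and exactly one of the two sets omits it both before and after the exchange. If $G$ contains a second open item, that item is now omitted at stage $\tau$ instead of stage $\tau+1$, and its penalty at stage $\tau$ is no larger. Hence $b_i^\tau+a_i^{\tau+1}\le a_i^\tau+b_i^{\tau+1}$, which says that $\pi_i^\tau\le\pi_i^{\tau+1}$.
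\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:buffer}]
The bid $u_i$ has a continuous distribution and is independent of the prices of $i$, so almost surely it equals none of them. A buffered item therefore has $\pi_i^\tau<u_i$, and by \eqref{eq:V} it belongs to every set attaining $V^\tau$. At an arrival the buffer thus keeps at most $k-1$ earlier items. It also keeps the new item, whose price is zero. So the algorithm is legal.

Append events that close all remaining items. This leaves $\optb$ unchanged and cannot lower the cost of the algorithm. Penalties only rise and constraints are only added, so $V^\tau$ and $a_i^\tau$ are nondecreasing in $\tau$. The value $V^\tau$ starts at $0$ and ends at $\optb$.

Let $x_i$ be the minimum of $v_i$ and the price of $i$ just before it closes. By Lemma~\ref{lem:price}, almost surely $i$ is dropped if and only if $u_i<x_i$. By \eqref{eq:V}, closing $i$ raises $V$ by $(x_i-u_i)^+$. Hence
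\begin{equation}\label{eq:gaps}
\sum_i(x_i-u_i)^+\le\optb.
\end{equation}

Just after $i$ closes, $V$ equals $x_i$ plus the last value of $a_i$. Just after $i$ arrives, $V$ equals the first value of $a_i$. So $x_i$ is at most the increase of $V$ between these two stages. Let $K^*$ attain $\optb$. At most $k$ items of $K^*$ are open at any stage, so $\sum_{i\in K^*}x_i\le k\cdot\optb$. Using $x_i\le v_i$ for the other items gives
\begin{equation}\label{eq:prices}
\sum_i x_i\le(k+1)\optb.
\end{equation}

Finally, $x_i$ is independent of $u_i$, so
\[
\E[(x_i-u_i)^+\mid x_i]=\int_0^{x_i}\eta(e^{Lz/v_i}-1)\,dz=\frac{v_i}{L}\Pr[u_i<x_i\mid x_i]-\eta x_i .
\]
By \eqref{eq:gaps} and \eqref{eq:prices}, the expected cost $\sum_iv_i\Pr[u_i<x_i]$ is at most $L(1+\eta(k+1))\optb=\rho_k\optb$.
\end{proof}

\section{Proofs from Section~\ref{sec:reduction}}\label{app:reduction}

\subsection{Analysis and Proof of Lemma~\ref{lem:reduction}}

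We first check that Algorithm~2 is well defined. Let $W_t$ be the set of names with an open item after Step~4 of round $t$. By induction over the rounds of a window, each name has at most one open item, $C_t\subseteq W_t$, and every name in $W_t\setminus C_t$ is pinned.

\begin{proposition}
Every current name belongs to $\U$, and the samples that define it have been observed.
\end{proposition}

\begin{proof}
Samples are at least $1/T$, so the warm-up ends with $2^j\le72\gamma T$. Afterwards $N_p$ grows by at most $T$, and $2^{j_p}\le N_p$ at all times. Hence $j_p<M$. Since $S_{p,j}$ is nondecreasing in $j$, we also have $S_{p,j_p}\ge36\gamma$.

Each counted eviction of $p$ closes a different item. Page $p$ was in the real cache when that item arrived, and was really evicted either when the item was dropped or when it closed. So at least $N_p\ge2^{j_p}$ samples of $p$ have been observed.
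\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Put $d_t=(|W_t|-k)^+$, so that $d_t\le J$. We must find a cheap set of items that contains, for each round $t$ of the window, at least $d_t$ of the earlier items that are open when the item of round $t$ arrives. The at most $k$ \emph{initial} items, which arrive when the window starts, impose no constraints of their own. If $J=0$ the empty set suffices, so let $J\ge1$. Round $t_1$ is handled by any $d_{t_1}$ eligible items, at cost at most $J$.

For the other rounds it suffices to give a fractional solution with entries in $[0,1]$. Indeed, each item appears in the constraints of consecutive rounds, so the constraint matrix is an interval matrix and is totally unimodular.

\textbf{An independent run.}
Fix the execution, and let $C'_t$ be the cache of $A$ on $\sigma_1,\dots,\sigma_t$ under a fresh seed. Put $y_t(q)=\Pr[q\notin C'_t]$, and note that $y_t(\sigma_t)=0$. All lazy runs have caches of the same size, and $|C\setminus C'|$ is a metric on sets of equal size. The triangle inequality through $C_t$ gives $D_t\le2\,\E|C_t\setminus C'_t|$. Since $C_t\subseteq W_t$ and $|C'_t|\le k$,
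\begin{equation}\label{eq:mass}
\sum_{q\in W_t}y_t(q)=\E|W_t\setminus C'_t|\ge\max\{d_t,\;D_t/2\}.
\end{equation}

\textbf{Segments.}
Write $\eps=\eps_{t_1}$ and $h_t=\eps(c_t-c_{t_0})$. For $t_0<t<t_1$ the window did not end in round $t$, and $\eps\le\eps_t$. Hence $h_t<D_t\le k$. Partition these rounds into
\[
I_1=\{t:h_t\le4J\},\qquad I_r=\{t:2^rJ<h_t\le2^{r+1}J\}\quad(2\le r\le\log_2k).
\]
For $t\in I_r$, inequality \eqref{eq:mass} gives
\begin{equation}\label{eq:scaled}
2^{1-r}\sum_{q\in W_t}y_t(q)\ge d_t .
\end{equation}
For $r=1$ this uses the first term of the maximum. For $r\ge2$ it uses $D_t/2>2^{r-1}J\ge2^{r-1}d_t$.

\textbf{The fractional solution.}
For each nonempty $I_r$ let $\tau_r=\max I_r$. For a non-initial item $i$, let $z_i^r$ be the probability that the independent run evicts the name of $i$ in some round $t\le\tau_r$ after which $i$ is open. Each eviction is attributed to at most one item, so
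\begin{equation}\label{eq:zcost}
\sum_iv_iz_i^r\le c_{\tau_r}-c_{t_0}\le2^{r+1}J/\eps .
\end{equation}
The name $q$ of $i$ was requested when $i$ arrived, and was then in the cache of the independent run. So $y_t(q)\le z_i^r$ whenever $i$ is open after a round $t\in I_r$.

Give each non-initial item the value $\max_r2^{1-r}z_i^r\in[0,1]$. Give the value $1$ to the $J$ initial items that stay open longest, or to all of them if there are fewer than $J$. Give the value $0$ to the other initial items.

Consider $t\in I_r$. If at least $J$ initial items are open, they alone satisfy the constraint of round $t$. Otherwise every open initial item has value $1$. Then the open item of each name $q\in W_t$ has value at least $2^{1-r}y_t(q)$, and the constraint follows from \eqref{eq:scaled} and $y_t(\sigma_t)=0$.

By \eqref{eq:zcost}, this solution costs at most $J+(\log_2k)\cdot4J/\eps$. Adding $J$ for round $t_1$ proves the lemma.
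\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Fix all samples $X_{p,i}$, and assume first that $\good$ holds. By Lemma~\ref{lem:conf}(a), the sequence $\sigma$ is a renaming of $Q$ for every outcome of the seeds. Hence $c_T\le\bar c$ always.

The counters, pins, names, windows and buffer events are determined by the samples and the seeds. They do not depend on the bids of Algorithm~1. Those bids can make samples visible earlier, but Algorithm~2 reads $S_{p,j}$ only when its counter calls for it.

\textbf{Independence of the current seed.}
Consider one window, and condition on the seeds of all earlier windows. No page changes its name inside the window, and the name of a new page depends only on its samples. The stopping rule depends only on $\sigma$. So $t_0$, $t_1$ and $\sigma_1,\dots,\sigma_{t_1}$ are now fixed, while the seed of this window and the next seed are independent fresh draws.

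Two facts follow. First, the cost of $A$ in rounds $t_0+1,\dots,t_1$ under the seed in use has conditional expectation $c_{t_1}-c_{t_0}$. If $Z$ is the total of these costs over all windows, then
\begin{equation}\label{eq:Z}
\E[Z]=\E[c_T]\le\bar c .
\end{equation}
Second, the number of names that leave $C_{t_1}$ when the seed is redrawn has conditional expectation $D_{t_1}$.

We now bound the four kinds of real evictions.

\textbf{Warm-ups.}
By Lemma~\ref{lem:conf}(c), these cost at most $n(1+128\gamma)$, including the vacated slots.

\textbf{Items closed in Step~3.}
Such a closing causes a real eviction only if it is counted. It then costs at most $v_q+(\bar w_p-v_q)$. The terms $v_q$ sum to at most $Z$. By Lemma~\ref{lem:regret}, \eqref{eq:Z} and Jensen's inequality, the expected total is at most
\[
\bar c+28\sqrt{\gamma n(128\gamma n+4\bar c)} .
\]

\textbf{Items dropped by the buffer.}
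Dropping an item of name $q$ has real cost at most $4v_q$, by Lemma~\ref{lem:conf}(a). After conditioning on all seeds, each run of Algorithm~1 faces a fixed event sequence, so Lemma~\ref{lem:buffer} applies. There are at most $nM$ pins in total, and $1/\eps_t\le\sqrt{1+\bar c/n}$. By Lemma~\ref{lem:window}, the expected cost is at most
\[
4\rho_k\,nM\Bigl(2+4\log_2k\cdot\sqrt{1+\bar c/n}\Bigr).
\]

\textbf{Ends of windows.}
A page evicted in Step~5 either had a pinned name, or has a name that left $C_t$ in the redraw. The first kind costs at most $nM$. The second kind has expected cost at most $\E\sum D_{t_1}$, where the sum is over the windows ended by Step~5. By the stopping rule,
\[
\sum D_{t_1}\le\sum\eps_{t_1}(c_{t_1}-c_{t_0})\le\int_0^{\bar c}\sqrt{\frac n{n+c}}\,dc\le2\sqrt{n\bar c}.
\]

Each of $\gamma$, $M$, $\rho_k$ and $\log_2k$ is $O(\log T)$. So on $\good$ the four bounds sum to $\bar c+O(\log^3T)(\sqrt{n\bar c}+n)$.

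In every outcome, the algorithm makes at most $1+72\gamma T$ evictions per warm-up and at most $2k$ other evictions per round. Its cost is therefore $O(\gamma T^2)$. Since $\good$ fails with probability at most $2M/T^3$, the failure contributes $O(1)$ to the expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The additive constant in the definition of $\alpha(w)$ could grow with the page set, and $\U$ is large. The next lemma removes this dependence.

\begin{lemma}\label{lem:normal}
For every finite weight vector $w$ with entries in $(0,1]$ and every $T$, there is a lazy randomized algorithm $A$ with $\E[A(\sigma)]\le\alpha(w)(\opt(\sigma)+k)$ for all sequences $\sigma$ of length $T$.
\end{lemma}

\begin{proof}
Let $\nu$ be a distribution on sequences of length $T$, and let $m(\nu)$ be the least expected cost of a deterministic lazy online algorithm under $\nu$. Take $\alpha>\alpha(w)$ and an algorithm with expected cost at most $\alpha\cdot\opt+b$. Run it on a concatenation of $N$ independent draws from $\nu$.

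Condition on its random bits and on the earlier blocks. Within a block it can be followed, at no greater cost, by a deterministic lazy algorithm that starts with an empty cache. So each block costs it at least $m(\nu)$ in expectation. An offline solution can empty its cache between blocks at cost at most $k$. Hence
\begin{equation}\label{eq:repeat}
N\,m(\nu)\le\alpha N\bigl(\E_\nu[\opt]+k\bigr)+b .
\end{equation}
Let $N\to\infty$ and then $\alpha\downarrow\alpha(w)$. This gives $m(\nu)\le\alpha(w)(\E_\nu[\opt]+k)$ for every $\nu$. There are finitely many sequences and deterministic lazy algorithms, so the minimax theorem yields $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be the algorithm of Lemma~\ref{lem:normal} for $\U$, and let $\sigma$ be a renaming of $Q$. A lazy optimal solution for $Q$ serves $\sigma$ by holding the last requested name of each of its pages. Each of its at most $T$ evictions costs at most $1/T$ more than before. Each change of name forces at most one further eviction. So $\opt(\sigma)\le\opt(Q)+1+nM$, and Lemma~\ref{lem:reduction} applies with
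\[
\bar c=\alpha_k\bigl(\opt(Q)+1+nM+k\bigr).
\]
Since $\alpha_k$ and $M$ are $O(\log T)$ and $k<n$, we have $\bar c\le\alpha_k\opt(Q)+O(n\log^2T)$ and $\sqrt{n\bar c}=O(\log T)(\sqrt{n\cdot\opt(Q)}+n)$. The upper bound follows.

For the last assertion, fix $w$, and suppose that for each horizon $T$ some algorithm has expected cost at most $\alpha\cdot\opt+o(T)$. Then \eqref{eq:repeat} holds with $b=o(N)$. So for every $T$ some lazy algorithm has expected cost at most $\alpha(\opt+k)$ on sequences of length $T$. The bound extends to shorter sequences by repeating the last request. Restricted to sequences of any fixed length, these algorithms lie in a compact simplex. A diagonal limit over $T$ therefore gives one algorithm with this bound for all lengths. Thus $\alpha\ge\alpha(w)$ for every $w$, and so $\alpha\ge\alpha_k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:instance}}

We use the following theorem of Blum and Burch \cite{BB}. Given $N$ online algorithms for a metrical task system of diameter $\Delta$, and $\eps\in(0,1/2)$, there is a randomized online algorithm whose expected cost is at most $1+\eps$ times the least of their costs, plus $O(\Delta\log N/\eps)$. We measure the distance between caches by half the weight of their symmetric difference. Then $\Delta\le k$, and total movement differs from total eviction cost by at most $k$.

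If $kn\ge T/16$, any lazy algorithm has cost at most $T\le4\sqrt{knT}$. Otherwise put $\eps=\sqrt{kn/T}$. Partition $(0,1]^n$ into $T^n$ cubes of side $1/T$. In each cube choose $w'$ with $\alpha(w')$ within $1/T$ of the infimum over the cube, and take the algorithm of Lemma~\ref{lem:normal} for $w'$. Let it act on names by holding the last requested name of each of its pages. Draw the seeds of all these algorithms, and let $A$ be their combination.

On a renaming of $Q$, the algorithm of the cube containing $w$ has expected cost at most
\[
(\alpha(w)+1/T)\bigl(\opt(Q)+1+k\bigr)+2+nM .
\]
Here we used that the optimum under $w'$ is at most $\opt(Q)+1$, and that each name of $p$ in the renaming has weight at most $w'_p+2/T$. Since $\opt(Q)\le T$ and $\alpha(w)=O(\log k)$, Lemma~\ref{lem:reduction} applies to $A$ with $\bar c=\alpha(w)\opt(Q)+\tilde O(\sqrt{knT})$. This is $\tilde O(T)$, so the lemma adds only $\tilde O(\sqrt{nT})$. \qed

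\subsection{Tightness of Lemma~\ref{lem:reduction}}

The following is the standard two-armed bandit lower bound (see \cite{LS}), embedded in paging.

\begin{proposition}\label{prop:tight}
Let $k=2$, $n=2m+1$ and $T=3mR$. There are a family of inputs, an algorithm $A$ and a number $\bar c\le T+O(n\log T)$ that meet the hypothesis of Lemma~\ref{lem:reduction} on the whole family, such that every algorithm for $\OWPUW$ has expected cost at least $\bar c+\Omega(\sqrt{nT})-O(n\log T)$ on some member.
\end{proposition}

\begin{proof}
For $i=1,\dots,m$ in turn, request the triple $a_i,b_i,z$ a total of $R$ times. Page $z$ always costs $1/T$. The other samples are $1/2$ or $1$. With $\delta=1/(8\sqrt R)$, the value $1$ has probability $1/2+\delta$ for one of $a_i,b_i$ and $1/2-\delta$ for the other. The two weights are thus $w_*+\delta$ and $w_*=3/4-\delta/2$.

On a request to $z$, let $A$ evict the lighter of the names of $a_i$ and $b_i$. Let it evict $z$ at the next request, and discard superseded names and finished pairs. On every renaming it pays at most $\bar c=mRw_*+O(nM)$.

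Any algorithm evicts $a_i$ or $b_i$ within each triple. Choose the heavier page of each pair uniformly and independently, and consider the first $R$ evictions from pair $i$. Each is chosen after fewer than $R$ samples of the pair. The relative entropy between the two hypotheses is therefore at most $16\delta^2R=1/4$. By Pinsker's inequality, each of these evictions hits the heavier page with probability at least $1/4$. The expected cost is at least $mRw_*+mR\delta/4$, and $mR\delta=\Omega(\sqrt{nT})$.
\end{proof}

\section{Confidence Bounds and the Estimation Regret}\label{app:conf}

Let $\mu_{p,j}=2^j\bar w_p$. The good event $\good$ is that
\[
\bigl|\sqrt{S_{p,j}}-\sqrt{\mu_{p,j}}\bigr|\le2\sqrt\gamma\qquad\text{for all pages $p$ and all $0\le j<M$.}
\]

\begin{lemma}\label{lem:conf}
The event $\good$ fails with probability at most $2M/T^3$. On $\good$, whenever $j<M$ and $S_{p,j}\ge36\gamma$:
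\begin{enumerate}
\item[(a)] $\LCB_{p,j}\le\bar w_p\le4\LCB_{p,j}$;
\item[(b)] $2^j(\bar w_p-\LCB_{p,j})\le8\sqrt{\gamma\mu_{p,j}}$;
\item[(c)] if $j$ is the first level with $S_{p,j}\ge36\gamma$, then $\mu_{p,j}\le128\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S_{p,j}$ and $\mu=\mu_{p,j}$. The variance of $S$ is at most $\mu$. By Bernstein's inequality, $|S-\mu|\le\sqrt{2\gamma\mu}+\gamma$ except with probability $2e^{-\gamma}=2T^{-4}$. This inequality implies $S\le(\sqrt\mu+\sqrt\gamma)^2$. When $\mu\ge4\gamma$ it also implies $S\ge(\sqrt\mu-2\sqrt\gamma)^2$, because $(4-\sqrt2)\sqrt{\gamma\mu}\ge5\gamma$. When $\mu<4\gamma$ the required lower bound on $\sqrt S$ is trivial. A union bound over $nM\le TM$ pairs gives the first claim.

Assume $\good$, and let $\lambda=2^j\LCB_{p,j}$. Then $\sqrt\lambda=\sqrt S-2\sqrt\gamma\ge4\sqrt\gamma$, and so
\[
\sqrt\lambda\le\sqrt\mu\le\sqrt\lambda+4\sqrt\gamma\le2\sqrt\lambda .
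\]
This gives (a). It also gives $\mu-\lambda\le4\sqrt\gamma\cdot2\sqrt\mu$, which is (b). In (c) we have $j\ge1$ and $S_{p,j-1}<36\gamma$. Hence $\mu_{p,j-1}\le64\gamma$ and $\mu_{p,j}\le128\gamma$.
\end{proof}

\begin{lemma}\label{lem:regret}
Let $Z$ be the total cost of the evictions that $A$ makes in Step~3 of Algorithm~2. On $\good$, the sum of $\bar w_p-v_q$ over all counted evictions, where $q$ is the evicted name and $p$ its page, is at most $28\sqrt{\gamma n(128\gamma n+4Z)}$.
\end{lemma}

\begin{proof}
Let $N_p$ be the final counter of $p$, and let $Z_p$ be the sum of $v_q$ over its counted evictions. At level $j$ the page has at most $2^j$ counted evictions, since its name is then pinned. Every level it uses has $2^j\le N_p$. By Lemma~\ref{lem:conf}(b), its contribution is at most
\[
\sum_{j:\,2^j\le N_p}8\sqrt{\gamma2^j\bar w_p}\le28\sqrt{\gamma N_p\bar w_p}.
\]
Parts (a) and (c) give $N_p\bar w_p\le128\gamma+4Z_p$. Since $\sum_pZ_p\le Z$, the Cauchy--Schwarz inequality completes the proof.
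\end{proof}

\end{document}
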